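# Who Gains from Covariate Shift? An Exact Trade-off in Multi-Task Linear Regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multi-task learning fits one model to data from several tasks, whose covariates usually follow different distributions. This covariate shift can be beneficial. The manuscript [1] compares a source task that has the target's covariance with one that has a *complementary* covariance. In the high-dimensional limit, the complementary source gives the lower target error when it has fewer samples than the target, and the two error curves meet at $n_1=n_2$.

The source is also a task, and the shared model has a test error on it too. We ask whether that task pays for the target's gain. In other words, *can a covariate shift improve all tasks at once?*

The limiting formulas leave this undecided, because a large family of shifts ties with no shift on every task. The ties are broken by terms smaller than the error bounds of [1, 2], and these terms are not universal. We show that the answer is no for real Gaussian data and yes for complex Gaussian data. Our results hold in every dimension $p$, for every total sample size $n\ge p+2$, and without bounds on condition numbers.

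**An exact identity.** We write the effect of covariate shift on each task as a sum of pairwise exchanges. Task $i$ receives a term $\mathbb E\xi-1$ from task $j$, and task $j$ receives $\mathbb E\xi^{-1}-1$ from task $i$, for one positive random variable $\xi$. This holds for any number of tasks, and the covariances need not commute.

**Insight 1: Some task always pays.** The sample-weighted average test error is at least its no-shift value $\sigma^2p/(n-p-1)$, with equality only if all covariances coincide. The lower bound extends to mixtures of centered Gaussians and, in the minimax sense, to all estimators.

**Insight 2: There is at most one transition.** Fix two covariances and the total sample size. As samples move from the target to the source, the shift can turn from helpful to harmful for the target, but never back.

**Insight 3: For complementary covariances, the transition can be located to the sample.** Every complementary shift strictly helps the target if $n_1<n_2$ and strictly hurts it if $n_1\ge n_2$. At $n_1=n_2$ both tasks lose, whereas with complex data both gain.

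## 2 Preliminaries

Task $i\in\{1,\dots,k\}$ has $n_i\ge1$ samples $Y_i=X_i\beta+\varepsilon_i$. The rows of $X_i\in\mathbb R^{n_i\times p}$ are $N(0,\Sigma_i)$ with $\Sigma_i\succ0$. The noise entries have mean zero and variance $\sigma^2$. All rows and noise entries are independent. We write $n=\sum_i n_i$ and assume
$$m:=n-p-1\ge1 .$$
Let $X$ be the stacked design and $S=X^\top X$. Hard parameter sharing with equal heads gives $\hat\beta=S^{-1}\sum_iX_i^\top Y_i$. Its test error on task $i$, averaged over the noise and the design, is
$$te_i(\hat\beta):=\mathbb E\,\|\Sigma_i^{1/2}(\hat\beta-\beta)\|^2=\sigma^2R_i,\qquad R_i:=\mathbb E\operatorname{Tr}[\Sigma_iS^{-1}].$$
If all covariances are equal, the inverse Wishart formula gives $R_i=R_0:=p/m$. A shift *helps* task $i$ if $R_i<R_0$ and *hurts* it if $R_i>R_0$. Model shift would add a nonnegative bias to each test error, so our lower bounds also hold in its presence.

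**Two tasks.** Task 1 is the source and task 2 is the target. Let $\lambda_1,\dots,\lambda_p$ be the singular values of the covariate shift matrix $M=\Sigma_1^{1/2}\Sigma_2^{-1/2}$. We call the shift *complementary* if this multiset is invariant under $\lambda\mapsto1/\lambda$ and $\Sigma_1\neq\Sigma_2$.

**The exchange ratio.** Append $n-p$ independent standard Gaussian columns to $X$. The result $\tilde X$ is a square matrix, and its rows from task $i$ have covariance $\tilde\Sigma_i:=\Sigma_i\oplus \mathrm{Id}_{n-p}$. For $i\ne j$, delete the first row of task $i$ and the first row of task $j$. Let $P\in\mathbb R^{n\times2}$ be a basis of the kernel of the remaining matrix, and define
$$\xi_{ij}:=\left(\frac{\det(P^\top\tilde\Sigma_iP)}{\det(P^\top\tilde\Sigma_jP)}\right)^{1/2}.\tag{2.1}$$
This does not depend on the basis, which we take to be orthonormal. It is bounded away from $0$ and $\infty$, and $\xi_{ji}=1/\xi_{ij}$. For two tasks we write $\xi:=\xi_{21}$.

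An invertible linear change of features leaves $R_i$ and $\xi_{ij}$ unchanged. For two tasks we may therefore assume
$$\tilde\Sigma_1=\operatorname{diag}(1+\rho_j),\qquad\tilde\Sigma_2=\operatorname{diag}(1-\rho_j),\tag{2.2}$$
where $\rho_j=(\lambda_j^2-1)/(\lambda_j^2+1)$ for $j\le p$ and $\rho_j=0$ for $p<j\le n$. Under a complementary shift, a permutation of the features exchanges the two covariances.

## 3 Illustrative Examples of the Trade-off

### 3.1 The High-Dimensional Limit

The predictions of [1, 2] for $R_1$ and $R_2$ are
$$\bar R_1=\frac1n\sum_{j=1}^p\frac{\lambda_j^2}{a_1\lambda_j^2+a_2},\qquad \bar R_2=\frac1n\sum_{j=1}^p\frac1{a_1\lambda_j^2+a_2},$$
where $a_1+a_2=1-p/n$ and $a_1(1+\bar R_1)=n_1/n$. Since $a_1\bar R_1+a_2\bar R_2=p/n$, we also have $a_2(1+\bar R_2)=n_2/n$. Hence, for every $M$,
$$\frac{n_1}{1+\bar R_1}+\frac{n_2}{1+\bar R_2}=n-p.\tag{3.1}$$
In the limit, a shift therefore only redistributes accuracy. In particular, every shift with $\bar R_1=\bar R_2$ ties with no shift on both tasks.

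### 3.2 Complementary Covariances

**Example.** As in [1, Example 3.4], let half of the singular values of $M$ equal $\lambda$ and the other half equal $1/\lambda$. At $n_1=n_2$ the limiting error does not depend on $\lambda$, but the true error does.

**Proposition 3.1.** *In this example, let $n_1=n_2$ and fix $n,p$. As $\lambda\to1$,*
$$R_1=R_2=R_0\left(1+\frac{n-2}{(n-1)(n+2)}\log^2\lambda+o(\log^2\lambda)\right).$$

At the other extreme, suppose that the tasks occupy disjoint halves of the coordinates and both have more than $p/2+1$ samples. This singular case gives $R_2=p/(2n_2-p-2)$, which equals $R_0$ precisely when $n_2=n_1+1$. Theorem 4.3 shows that, at these sample sizes, every nonsingular complementary shift does strictly better for the target than both identical and disjoint covariances.

### 3.3 Complex Data

For circular complex Gaussian rows, put $S=X^*X$ and define $R_i$ as before. The no-shift value is now $p/(n-p)$. The limiting equations are the same, but the tie is broken in the opposite direction.

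**Proposition 3.2.** *For complex Gaussian data with $n_1=n_2$, every complementary shift satisfies $R_1=R_2<p/(n-p)$.*

Thus an argument that treats real and complex data alike cannot prove that some task must pay.

## 4 Main Results: A Trade-off between Tasks under Covariate Shift

**Theorem 4.1.** *For any number of tasks and any positive definite covariances,*
$$R_i-R_0=\frac1m\sum_{j\ne i}n_j\,(\mathbb E\,\xi_{ij}-1).\tag{4.1}$$
*Consequently, for all $w_1,\dots,w_k>0$,*
$$m\sum_in_iw_i^2(1+R_i)\ \ge\ \Big(\sum_in_iw_i\Big)^2-\sum_in_iw_i^2,\tag{4.2}$$
*with equality if and only if all $\Sigma_i$ are equal and all $w_i$ are equal. In particular,*
$$\sum_i\frac{n_i}nR_i\ge\frac p{n-p-1},\qquad\sum_i\frac{n_i}{1+R_i}<n-p.\tag{4.3}$$
*The first inequality is strict under any covariate shift, so every shift hurts some task.*

The second inequality shows that the true errors always lie strictly on the unfavorable side of the limiting curve (3.1). For two tasks, (4.1) gives the least price the source can pay for a given gain of the target:
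$$\Big(1+\frac m{n_2}(R_1-R_0)\Big)\Big(1+\frac m{n_1}(R_2-R_0)\Big)=\mathbb E\xi^{-1}\cdot\mathbb E\xi\ \ge1 .$$

The next two theorems address which task pays.

**Theorem 4.2.** *Fix $n$ and any $\Sigma_1\ne\Sigma_2$, and let $n_2=n-n_1$. Then $(R_2-R_0)/n_1$ is strictly increasing in $n_1\in\{1,\dots,n-1\}$.*

**Theorem 4.3.** *For every complementary shift and all $n_1,n_2\ge1$ with $n_1+n_2\ge p+2$,*
$$R_2<R_0\quad\text{if } n_1<n_2,\qquad\qquad R_2>R_0\quad\text{if } n_1\ge n_2 .$$

The difficult half of Theorem 4.3 is the bound $\mathbb E\xi<1$, for which Jensen's inequality points the wrong way. We multiply $\xi$ by an independent beta-prime variable and express the density of the product through a permanent. We then compare that permanent pointwise with its reflection.

### 4.1 Extension to Gaussian Mixtures and Arbitrary Estimators

Suppose that each row of task $i$ first draws its own positive definite covariance, independently, from a law with mean $\Sigma_i$. The row is then centered Gaussian with that covariance. This model includes multivariate $t$ distributions of finite variance, and invertible linear images of vectors with independent Laplace or logistic coordinates.

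**Theorem 4.4.** *Inequalities (4.2) and (4.3) hold in this model, where $R_i$ may be infinite. If the noise is Gaussian, then all estimators $\tilde\beta_1,\dots,\tilde\beta_k$ computed from the pooled data satisfy*
$$\sup_{\beta\in\mathbb R^p}\ \sum_i\frac{n_i}n\,te_i(\tilde\beta_i)\ \ge\ \frac{\sigma^2p}{n-p-1}.$$

In the worst case over $\beta$, the bound therefore cannot be avoided by separate heads, reweighting or fine-tuning. Some assumption on the covariates is necessary: if $k=p$ and task $i$ has rows $\pm e_i$, the average of the $R_i$ in (4.3) equals $p/n$.

## 5 Related Work

The closest works are [1] and Yang, Zhang, Wu, Ré and Su [2]. They derive the two-task limit and the asymptotic form of Theorem 4.3. The estimate in [2] allows non-Gaussian entries, but it assumes bounded condition numbers and $n_2\ge(1+\tau)p$. In the proportional regime its error term exceeds $1/n$, which is the scale of the effect in Proposition 3.1.

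Song et al. [3] prove an asymptotic dichotomy for minimum-norm interpolation under reciprocal spectra. Rezaei et al. [4] show that matching covariances is asymptotically optimal for the target under a trace constraint. Wu et al. [5] give deterministic equivalents for ridge regression on several sources with commuting covariances. All of these comparisons pass through an approximation of the risk.

Among exact results, Mourtada [6] identifies the minimax risk of i.i.d. linear regression with the risk of least squares, and proves the distribution-free lower bound $\sigma^2p/(n-p+1)$. The last step of Theorem 4.4 is the Bayesian argument used there. Kumar [7] computes the eigenvalue density of a sum of two complex Wishart matrices. Equation (3.1) is an asymptotic form of the fact that leverage scores sum to $p$, and is analogous to the effective bandwidth relation of Tse and Hanly [8].

Several of our tools are classical. Fixing all but two rows of a Gaussian determinant parallels the Alexandrov–Fenchel setting for mixed volumes of ellipsoids; see [9] for the connection. Lemma B.2 is a heat-flow identity in the spirit of de Bruijn's. Appendices C and D use the Blaschke–Petkantschin formula [10, 11].

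## References

[1] Anonymous. Generalization effects of transferring in high-dimensions using multi-task learning. Manuscript, 2020.

[2] F. Yang, H. R. Zhang, S. Wu, C. Ré, W. J. Su. Precise high-dimensional asymptotics for quantifying heterogeneous transfers. *JMLR* 26, 2025.

[3] Y. Song, K. Gu, S. Bhattacharya, P. Sur. Quantifying the effect of distribution shift on minimum norm interpolation. arXiv:2406.13944.

[4] P. Rezaei, F. Kovačević, F. Locatello, M. Mondelli. High-dimensional analysis of synthetic data selection. Preprint, 2025.

[5] D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.

[6] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

[7] S. Kumar. Eigenvalue statistics for the sum of two complex Wishart matrices. *EPL* 107, 60002, 2014.

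[8] D. Tse, S. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. *IEEE Trans. Inf. Theory* 45, 1999.

[9] Z. Kabluchko, D. Zaporozhets. Random determinants, mixed volumes of ellipsoids, and zeros of Gaussian random fields. *J. Math. Sci.* 199, 2014.

[10] R. Schneider, W. Weil. *Stochastic and Integral Geometry*. Springer, 2008, Section 7.2.

[11] P. J. Forrester. Matrix polar decomposition and generalisations of the Blaschke–Petkantschin formula in integral geometry. Preprint, 2017.

[12] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982, Section 3.3.

## A Supplementary Materials for Section 3

We prove Proposition 3.1 here. Proposition 3.2 is proved in Appendix D.

*Proof of Proposition 3.1.* Take $\tilde\Sigma_2=\mathrm{Id}$ and $\tilde\Sigma_1=e^{2tH}$, where $t=\log\lambda$ and $H=\mathrm{Id}_{p/2}\oplus(-\mathrm{Id}_{p/2})\oplus0$. By symmetry $R_1=R_2$, so (4.1) gives
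$$R_2-R_0=\frac n{4m}\,\mathbb E[\xi+\xi^{-1}-2].$$
Uniformly in $P$, we have $\log\xi=-t\operatorname{Tr}[PP^\top H]+O(t^2)$. As $t\to0$, the law of $PP^\top$ tends to that of a uniform rank-two projection $\Pi$.

The traceless part of $\Pi$ has squared Frobenius norm $2-4/n$. By orthogonal invariance it is isotropic in the space of traceless symmetric matrices, which has dimension $(n-1)(n+2)/2$. Hence
$$\mathbb E(\operatorname{Tr}\Pi H)^2=\frac{4(n-2)p}{n(n-1)(n+2)},$$
and the claim follows. $\square$

## B Supplementary Materials for Section 4

### B.1 Proof of Theorem 4.1

For positive definite $n\times n$ matrices $G_1,\dots,G_n$, let
$$\Phi(G_1,\dots,G_n):=\mathbb E\log\big(\det(g_1,\dots,g_n)^2\big),\qquad g_j\sim N(0,G_j)\text{ independent}.$$
This function is smooth. Indeed, $\log|\det|$ is integrable against nondegenerate Gaussians, and the parameter derivatives of the density are locally dominated by a multiple of one Gaussian density.

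Write $\partial_j\Phi[H]$ for the derivative in the $j$-th argument in the direction $H$. Multiplying $G_j$ by $t$ adds $\log t$ to $\Phi$, so
$$\partial_j\Phi[G_j]=1.\tag{B.1}$$
We compute a sum of such derivatives in two ways.

**Part I: Two rows at a time.** For positive definite $2\times2$ matrices, let
$$\psi(A,B):=\operatorname{Tr}[A\operatorname{adj}B]+2\sqrt{\det A\det B}.$$

**Lemma B.1.** *For $i\ne j$, let $P$ be an orthonormal basis of $\{g_l:l\ne i,j\}^\perp$, and put $A=P^\top G_iP$, $B=P^\top G_jP$. Then*
$$\Phi=\mathbb E\log\psi(A,B)+c,\qquad\partial_j\Phi[G_i]=\mathbb E\sqrt{\det A/\det B},$$
*where $c$ does not depend on $G_i,G_j$.*

*Proof.* The absolute determinant is the volume spanned by the other $n-2$ vectors times $|\det(P^\top g_i,P^\top g_j)|$. Given $P$, the two projected vectors are independent with covariances $A$ and $B$.

Under a simultaneous congruence by $T$, both their squared determinant and $\psi$ are multiplied by $(\det T)^2$. We may thus assume $A=\operatorname{diag}(a_1,a_2)$ and $B=\operatorname{diag}(b_1,b_2)$. The squared determinant then has the law of $z_0^2(a_1b_2z_1^2+a_2b_1z_2^2)$ for independent standard normals $z_0,z_1,z_2$. Use polar coordinates for $(z_1,z_2)$ and the integral
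$$\frac1{2\pi}\int_0^{2\pi}\log(x^2\cos^2\omega+y^2\sin^2\omega)\,d\omega=2\log\frac{x+y}2\qquad(x,y>0).$$
Up to a universal constant, the expected logarithm is the logarithm of $(\sqrt{a_1b_2}+\sqrt{a_2b_1})^2=\psi(A,B)$. This proves the first formula.

We may differentiate it under the expectation, since $P$ ranges over a compact set. The second formula then follows from
$$\frac d{dt}\Big|_{t=0}\psi(A,B+tA)=2\det A+\sqrt{\frac{\det A}{\det B}}\operatorname{Tr}[A\operatorname{adj}B]=\sqrt{\frac{\det A}{\det B}}\;\psi(A,B).\qquad\square$$

**Part II: All rows at once.**

**Lemma B.2.** *Evaluate the derivatives at the row covariances of $\tilde X$. For every $p\times p$ matrix $\Sigma\succ0$,*
$$\sum_{j=1}^n\partial_j\Phi[\Sigma\oplus\mathrm{Id}_{n-p}]=m\big(1+\mathbb E\operatorname{Tr}[\Sigma S^{-1}]\big)+1 .$$

*Proof.* Obtain $X_t$ by adding independent $N(0,t\Sigma)$ vectors to the rows of $X$, and let $S_t=X_t^\top X_t$. The left side is the derivative at $t=0$ of
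$$\mathbb E\log\big(\det[X_t,\sqrt{1+t}\,Z]^2\big)=\mathbb E\log\det S_t+(n-p)\log(1+t)+\text{const},\tag{B.2}$$
where $Z$ holds the appended columns. The equality holds because the projection of $Z$ onto the orthogonal complement of the columns of $X_t$ is a standard Gaussian square matrix.

For $\delta>0$ let $\mathcal G=(S_t+\delta\,\mathrm{Id})^{-1}$. The Hessian of $\log\det(S_t+\delta\,\mathrm{Id})$ in a row $x$ is $2(1-x^\top\mathcal Gx)\mathcal G-2\mathcal Gxx^\top\mathcal G$. Summing over rows, the heat equation gives
$$\frac d{dt}\mathbb E\log\det(S_t+\delta\,\mathrm{Id})=\mathbb E\Big[(n-\operatorname{Tr}[\mathcal GS_t])\operatorname{Tr}[\Sigma\mathcal G]-\operatorname{Tr}[\Sigma\mathcal GS_t\mathcal G]\Big].$$
The integrand is at most $n\operatorname{Tr}[\Sigma S_t^{-1}]$ in absolute value, and tends to $m\operatorname{Tr}[\Sigma S_t^{-1}]$ as $\delta\to0$.

For $t\in[0,1]$, the densities of $X_t$ are dominated by a multiple of one Gaussian density with i.i.d. entries. Since $n\ge p+2$, it follows that $\mathbb E\operatorname{Tr}[\Sigma S_t^{-1}]$ is finite and continuous in $t$. Integrating in $t$ and letting $\delta\to0$ yields $\frac d{dt}\mathbb E\log\det S_t=m\,\mathbb E\operatorname{Tr}[\Sigma S_t^{-1}]$. Substitute this into (B.2) and use $n-p=m+1$. $\square$

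*Proof of Theorem 4.1.* Apply Lemma B.2 with $\Sigma=\Sigma_i$. Each row of task $i$ contributes $1$, by (B.1). Each row of task $j\ne i$ contributes $\mathbb E\xi_{ij}$, by Lemma B.1. Therefore
$$m(1+R_i)=n_i-1+\sum_{j\ne i}n_j\,\mathbb E\xi_{ij}.$$
Subtracting $m(1+R_0)=n-1$ gives (4.1). Since $\xi_{ji}=1/\xi_{ij}$, the left side of (4.2) minus the right side equals
$$\sum_{i<j}n_in_j\,\mathbb E\big(w_i\xi_{ij}^{1/2}-w_j\xi_{ij}^{-1/2}\big)^2\ge0 .$$

Suppose this sum vanishes. The rows have positive densities, so the plane spanned by $P$ has full support in the Grassmannian. By continuity, (2.1) equals $w_j/w_i$ on every plane. A plane inside the appended coordinates gives $w_i=w_j$. The plane spanned by $(e,0)$ and an appended coordinate vector then gives $e^\top\Sigma_ie=e^\top\Sigma_je$ for all $e\in\mathbb R^p$. The converse is immediate.

Taking $w_i=1$ gives the first inequality in (4.3). For the second, take $w_i=1/(1+R_i)<1$ and put $\Omega=\sum_in_iw_i$. Then (4.2) gives $m\Omega>\Omega^2-\Omega$, that is, $\Omega<n-p$. $\square$

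### B.2 Proof of Theorem 4.2

By (4.1), it suffices to show that $\mathbb E\xi$ strictly increases when one target row among the $n-2$ rows defining $P$ is replaced by a source row.

Condition on the other $n-3$ rows. Let $F\in\mathbb R^{n\times3}$ be an orthonormal basis of their kernel, and put $C_i=F^\top\tilde\Sigma_iF$. If the last row $x$ comes from task $i$, then $u=F^\top x/\|F^\top x\|$ has density proportional to $(u^\top C_i^{-1}u)^{-3/2}$ on the sphere.

The plane in (2.1) is $F(u^\perp)$. By the cofactor formula, the compression of $C_i$ to $u^\perp$ has determinant $\det C_i\cdot u^\top C_i^{-1}u$. Hence
$$\xi^2=\frac{\det C_2}{\det C_1}\cdot\frac{u^\top C_2^{-1}u}{u^\top C_1^{-1}u}.$$
The source law of $u$ is thus the target law reweighted by $\xi^3$. The replacement changes the conditional mean from $\mathbb E\xi$ to $\mathbb E\xi^4/\mathbb E\xi^3$. This is strictly larger unless $\xi$ is conditionally constant, that is, unless $C_1$ and $C_2$ are proportional.

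If they were proportional almost surely, then by full support $\tilde\Sigma_1$ and $\tilde\Sigma_2$ would be proportional on every three-dimensional subspace. The ratio of the two quadratic forms would be constant. It equals $1$ on the appended coordinates, which contradicts $\Sigma_1\ne\Sigma_2$. $\square$

### B.3 Proof of Theorem 4.3

Let $b_{a,c}$ denote the $\mathrm{Beta}(a,c)$ density, and define
$$h(\tau):=\mathbb E\left[\frac{\xi^{n_2}}{(\tau+(1-\tau)\xi)^n}\right],\qquad0\le\tau\le1 .\tag{B.3}$$
This function is bounded and convex. The following key lemma is proved in Appendix C.

**Lemma B.3.** *Suppose the shift is complementary and $n_1<n_2$. Then*
$$\int_0^1h\,b_{n_1,n_2}=1,\qquad\int_0^1h\,b_{n_1+1,n_2-1}=\mathbb E\xi,\tag{B.4}$$
*and $h(\tau)<h(1-\tau)$ for almost every $\tau>1/2$.*

Subscripts $e$ and $o$ will denote even and odd parts about $1/2$. Put $b=b_{n_1,n_2}$ and $b'=b_{n_1+1,n_2-1}$. If $n_1<n_2$, both $h_o$ and $b_o$ are negative almost everywhere on $(1/2,1)$. Thus
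$$\int h_ob_o>0.\tag{B.5}$$
By (4.1), $R_2-R_0$ has the sign of $\mathbb E\xi-1$. By Theorem 4.2, only the splits adjacent to the claimed transition need to be checked. There are two for each parity of $n$.

**Case $n_2=n_1+1$.** Here $b'(\tau)=b(1-\tau)$, so $1-\mathbb E\xi=2\int h_ob_o>0$.

**Case $n_2=n_1+2$.** Here $b'$ is even, and $b_e/b'$ is proportional to $\frac\tau{1-\tau}+\frac{1-\tau}\tau$. This ratio has mean one under $b'$ and increases with $|\tau-1/2|$. By convexity, $h_e$ is also nondecreasing in $|\tau-1/2|$. Now (B.5) and Chebyshev's association inequality give
$$1=\int hb>\int h_eb_e\ge\int h_eb'=\mathbb E\xi .$$

**Case $n_1=n_2$.** By symmetry $R_1=R_2$. Both exceed $R_0$ by Theorem 4.1.

**Case $n_1=n_2+1$.** The first case, with the tasks exchanged, gives $R_1<R_0$. Theorem 4.1 then forces $R_2>R_0$. $\square$

### B.4 Proof of Theorem 4.4

To prove (4.2), we may split the tasks so that $k=n$ and every $n_i=1$. We first note that
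$$\psi(A,B)=\min_{J\succ0,\ \det J=1}\operatorname{Tr}[JA]\operatorname{Tr}[JB].$$
By congruence it suffices to check this for diagonal $A,B$. There it follows from Cauchy–Schwarz and $J_{11}J_{22}\ge1$, with equality for the diagonal $J$ satisfying $J_{11}^2a_1b_1=J_{22}^2a_2b_2$. Hence $\log\psi$ is increasing and jointly concave. By Lemma B.1, the same is true of $\Phi$ in any two of its arguments.

Let $G_i$ be the random covariance of row $i$ of $\tilde X$, and let $G_i'$ be an independent copy. Put
$$K_{ij}:=\mathbb E\,\partial_j\Phi(G_1,\dots,G_n)[G_i']\in[0,\infty].$$
Applying Lemma B.2 conditionally gives $\sum_jK_{ij}=m(1+R_i)+1$.

Fix $i\ne j$ and $t>0$, and display only the arguments $i,j$ of $\Phi$. By symmetry and scaling, $\Phi(t^{-1}G_j',tG_i')=\Phi(G_i',G_j')$. The tangent inequality at $(G_i,G_j)$ and (B.1) yield
$$\Phi(G_i',G_j')-\Phi(G_i,G_j)\le t^{-1}\partial_i\Phi[G_j']+t\,\partial_j\Phi[G_i']-2 .$$
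Add the same inequality with the primed and unprimed pairs exchanged, and take expectations. This gives $t^{-1}K_{ji}+tK_{ij}\ge2$. The same argument in one variable gives $K_{ii}\ge1$. Choosing $t=w_i/w_j$, we obtain $\sum_{i,j}w_i^2K_{ij}\ge(\sum_iw_i)^2$, which is (4.2).

Since $K_{ij}\ge0$, this argument also proves (4.2) with the sums restricted to any subset of the tasks. Now (4.3) follows as before, using for its second part the tasks with $R_i<\infty$.

Finally, give $\beta$ the prior $N(0,\sigma^2\delta^{-1}\mathrm{Id})$. The posterior covariance is $\sigma^2(S+\delta\,\mathrm{Id})^{-1}$. Every estimator therefore has Bayes risk at least $\sigma^2\mathbb E\operatorname{Tr}[\Sigma_i(S+\delta\,\mathrm{Id})^{-1}]$ on task $i$. Average over the tasks, let $\delta\downarrow0$ by monotone convergence, and apply (4.3). $\square$

## C Proof of Lemma B.3

### C.1 Notations

We work in the coordinates (2.2). Let $\mathcal X$ be the $(n+2)\times n$ matrix obtained from $\tilde X$ by adding one independent row to each task. Let $U\in\mathbb R^{(n+2)\times2}$ be an orthonormal basis of $\ker\mathcal X^\top$. Split it into source rows $U_1$ and target rows $U_2$. Let $\theta_1,\theta_2$ be the eigenvalues of $U_1^\top U_1=\mathrm{Id}-U_2^\top U_2$, and put
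$$\alpha_1=\sqrt{\theta_1\theta_2},\qquad\alpha_2=\sqrt{(1-\theta_1)(1-\theta_2)},\qquad\zeta=\frac{\alpha_1}{\alpha_2},\qquad\tau=\frac{\zeta}{1+\zeta}.$$

Without shift, the span of $U$ is uniform. Then $(\theta_1,\theta_2)$ has the Jacobi density [12], proportional to
$$|\theta_1-\theta_2|\prod_{l=1}^2\theta_l^{n_1/2-1}(1-\theta_l)^{n_2/2-1}.\tag{C.1}$$
On unordered pairs, $|\theta_1-\theta_2|\,d\theta_1d\theta_2=4\alpha_1\alpha_2\,d\alpha_1d\alpha_2$. So (C.1) becomes a density proportional to $\alpha_1^{n_1-1}\alpha_2^{n_2-1}$ on the triangle $\alpha_1,\alpha_2>0$, $\alpha_1+\alpha_2\le1$. In particular, without shift, $\tau\sim\mathrm{Beta}(n_1,n_2)$ is independent of $\alpha_1+\alpha_2$. Let $\zeta_0$ have the no-shift law of $\zeta$.

We will use the Blaschke–Petkantschin formula [10, 11]. For measurable $g\ge0$ on $\mathbb R^{(n+d)\times n}$,
$$\int g(\mathcal X)\,d\mathcal X=c_{n,d}\int\!\!\int_{\mathbb R^{n\times n}}g(V_LW)\,|\det W|^{d}\,dW\,dL .\tag{C.2}$$
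Here $dL$ is the uniform measure on $n$-dimensional subspaces and $V_L$ is any orthonormal basis of $L$. Over $\mathbb C$, the same formula holds with exponent $2d$.

### C.2 The proof

**Step 1: $\zeta$ has the law of $\xi\zeta_0$, with independent factors.** Let $\Delta_i$ be the minor formed by the first two rows of $U_i$. Complementary minors of an orthogonal matrix agree up to sign. Hence $|\Delta_1/\Delta_2|$ is a ratio of two absolute $n\times n$ minors of $\mathcal X$.

These two minors share $n_1-1$ source rows and $n_2-1$ target rows. The numerator has two further target rows, and the denominator has two further source rows. Projecting these four rows onto the kernel of the shared rows gives
$$|\Delta_1/\Delta_2|\overset d=\xi\,\eta,\qquad\eta=|\det N/\det N'|,$$
where $N,N'$ are standard Gaussian $2\times2$ matrices, independent of each other and of $\xi$.

On the other hand, the law of the span of $U$ is invariant under rotations of the rows within each task. Apply independent Haar rotations and use the polar decompositions of $U_1$ and $U_2$. This gives $|\Delta_1/\Delta_2|\overset d=\zeta\eta'$, where $\eta'$ is independent of $\zeta$ and its law depends only on $n_1,n_2$.

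Thus $\xi\eta\overset d=\zeta\eta'$, and the no-shift case reads $\eta\overset d=\zeta_0\eta'$. The characteristic function of $\log\eta$ has no zeros, since $|\det N|$ is a product of independent chi variables and the gamma function has no zeros. The same is therefore true for $\log\eta'$. Cancelling its characteristic function gives $\zeta\overset d=\xi\zeta_0$.

The density of $\zeta_0$ is proportional to $z^{n_1-1}(1+z)^{-n}$. The likelihood ratio of $\xi\zeta_0$ to $\zeta_0$ is therefore
$$\mathbb E\left[\xi^{n_2}\Big(\frac{1+z}{\xi+z}\Big)^n\right]=h\Big(\frac z{1+z}\Big).$$
So $\tau$ has density $h\,b_{n_1,n_2}$. Since $n_2\ge2$, we also have $\mathbb E\xi=\mathbb E\zeta/\mathbb E\zeta_0=\int h\,b_{n_1+1,n_2-1}$. This proves (B.4).

**Step 2: The likelihood ratio of $(\theta_1,\theta_2)$.** Let $\Pi_i$ be the coordinate projection onto the rows of task $i$. The density of $\mathcal X$ is proportional to
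$$\exp\Big(-\frac12\sum_{i=1}^2\operatorname{Tr}[\tilde\Sigma_i^{-1}\mathcal X^\top\Pi_i\mathcal X]\Big).$$
Apply (C.2) with $d=2$, choosing $V_L$ so that $V_L^\top\Pi_1V_L$ is diagonal. Because $V_LV_L^\top=\mathrm{Id}-UU^\top$, its diagonal entries are $1$ with multiplicity $n_1-1$, $0$ with multiplicity $n_2-1$, and $1-\theta_1,1-\theta_2$. Put
$$v_l=2\theta_l-1,\qquad d_j(v)=\frac{1-\rho_j^2}{1+v\rho_j},$$
so that $d_j(v_l)^{-1}=\frac{1-\theta_l}{1+\rho_j}+\frac{\theta_l}{1-\rho_j}$.

Up to normalization, the inner integral in (C.2) is $\mathbb E(\det W)^2$ for a matrix with independent centered Gaussian entries. In column $j$ there are $n_1-1$ entries of variance $1+\rho_j$, $n_2-1$ entries of variance $1-\rho_j$, and two entries of variances $d_j(v_1),d_j(v_2)$. This expectation is the permanent of the variance matrix.

Let $q_j=(1+\rho_j)s+(1-\rho_j)t$, and let $\mathcal L$ extract the coefficient of $s^{n_1-1}t^{n_2-1}$. Expanding the permanent along its last two rows, the likelihood ratio with respect to (C.1) is
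$$f(v_1,v_2)=c\,D(v_1,v_2)\prod_{j=1}^n\sqrt{d_j(v_1)d_j(v_2)},\tag{C.3}$$
where $c>0$ is constant and
$$D(v_1,v_2)=\mathcal L\Big[\sum_{j\ne l}d_j(v_1)d_l(v_2)\prod_{i\ne j,l}q_i\Big].$$
For a complementary shift, the product in (C.3) is even in each variable.

**Step 3: A reflection inequality for the permanent.** We claim that if $n_1<n_2$, then
$$D(v_1,v_2)<D(-v_1,-v_2)\qquad\text{for }|v_1|,|v_2|<1,\quad v_1+v_2>0.\tag{C.4}$$

Call a polynomial $Q(s,t)$ *balanced* if it is symmetric in $s,t$ and is a product of linear forms with positive coefficients. Let it have degree $d$ and coefficients $c_0,\dots,c_d$. By Newton's inequalities, the ratios $r_k=c_k/c_{k-1}$ are strictly decreasing. By symmetry, $r_kr_{d+1-k}=1$. Hence, with $c_{-1}=0$,
$$[s^kt^{d+1-k}]\,(s-t)Q=c_{k-1}-c_k<0\qquad\text{for }0\le k\le d/2.\tag{C.5}$$
The assumption $n_1<n_2$ says exactly that $n_1-1\le(n-3)/2$. So $\mathcal L[(s-t)Q]<0$ for every balanced $Q$ of degree $n-3$.

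Partition $\{1,\dots,n\}$ into singletons with $\rho_j=0$ and pairs with values $\pm\rho\ne0$. There is at least one block of each kind. For a block $O$ define
$$Q_O=\prod_{j\in O}q_j,\qquad T_O(v)=\sum_{j\in O}d_j(v)\,Q_O/q_j .$$
Each $Q_O$ is balanced. For a singleton, $T_O=1$. For a pair with $x=\rho^2\in(0,1)$, direct expansion gives
$$T_O(v)=\frac{2(1-x)}{1-xv^2}\big((s+t)+xv(s-t)\big).\tag{C.6}$$

Group the terms of $D$ by the blocks containing $j$ and $l$, and take odd parts under $(v_1,v_2)\mapsto(-v_1,-v_2)$. The contributions with $j,l$ in one pair, or in two singletons, are even. Two kinds of contribution remain.

*(a) A pair and a singleton.* The odd part is
$$2x(1-x)\left(\frac{v_1}{1-xv_1^2}+\frac{v_2}{1-xv_2^2}\right)\mathcal L[(s-t)Q],$$
where $Q$ is the product of the other $Q_O$ and has degree $n-3$. The map $v\mapsto v/(1-xv^2)$ is odd and strictly increasing on $(-1,1)$. This contribution is therefore strictly negative.

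*(b) Two pairs, with parameters $x,y$.* The odd part is $4(1-x)(1-y)\,\Lambda\,\mathcal L[(s-t)Q]$. Here $Q$ is $s+t$ times the product of the other $Q_O$, again of degree $n-3$, and
$$\Lambda=\frac{xv_1+yv_2}{(1-xv_1^2)(1-yv_2^2)}+\frac{yv_1+xv_2}{(1-yv_1^2)(1-xv_2^2)} .$$
We show that $\Lambda\ge0$. This is clear if $v_1,v_2\ge0$. Otherwise $v_1v_2<0$. Multiplying $\Lambda$ by its four positive denominator factors gives
$$(v_1+v_2)\Big[(x+y)(1+xyv_1^2v_2^2)-2xy(v_1^2+v_2^2)-(x-y)^2v_1v_2\Big].$$
Drop the last term in the bracket, which is nonnegative, and use $x+y\ge2\gamma$ with $\gamma=\sqrt{xy}$. The bracket is then at least
$$2\gamma(1-\gamma v_1^2)(1-\gamma v_2^2)>0 .$$

All the odd parts are thus nonpositive, and at least one is negative. This proves (C.4).

**Step 4: Conclusion.** The reflection $(v_1,v_2)\mapsto(-v_1,-v_2)$ exchanges $\alpha_1$ and $\alpha_2$. It therefore fixes $\alpha_1+\alpha_2$ and sends $\tau$ to $1-\tau$. Moreover $\alpha_1^2-\alpha_2^2=(v_1+v_2)/2$, so $v_1+v_2>0$ exactly when $\tau>1/2$.

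By Steps 1 and 2, $h(\tau)$ is the conditional mean of $f$ given $\tau$ under the no-shift law. Under that law $\alpha_1+\alpha_2$ is independent of $\tau$. By (C.3) and (C.4), $f$ is smaller than its reflection whenever $\tau>1/2$. Averaging over $\alpha_1+\alpha_2$ gives $h(\tau)<h(1-\tau)$ for almost every $\tau>1/2$. $\square$

## D Proof of Proposition 3.2

Add an independent target row $x_0$ to $X$, and then append $n-p$ standard complex Gaussian columns. Let $u\in\mathbb C^{n+1}$ be a unit vector orthogonal to all $n$ columns. Let $\theta$ be the squared norm of its source coordinates, and let $u_0$ be its coordinate at the new row.

**Step 1: The test error in terms of $\theta$.** Let $\ell$ be the leverage of $x_0$ in the $(n+1)\times p$ design. By the Sherman–Morrison formula, $\mathbb E(1-\ell)^{-1}=1+R_2$.

Given that design, $u$ is uniform, up to phase, on the unit sphere of a space of dimension $n+1-p$. The law of $u$ is also invariant, up to phase, under unitary maps of the $n_2+1$ target coordinates. These two facts give
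$$|u_0|^2\overset d=(1-\ell)\cdot\mathrm{Beta}(1,n-p)\overset d=(1-\theta)\cdot\mathrm{Beta}(1,n_2),$$
with independent factors in each product.

Both beta distribution functions are concave on $[0,\infty)$. We can therefore compute $\lim_{\delta\downarrow0}\mathbb P(|u_0|^2\le\delta)/\delta$ from either representation by monotone convergence. This yields
$$(n-p)(1+R_2)=n_2\Big(1+\mathbb E\frac\theta{1-\theta}\Big).\tag{D.1}$$

**Step 2: Reflection.** Use the complex form of (C.2) with $d=1$, and argue as in Step 2 of Appendix C. The diagonal entries of $V_L^*\Pi_1V_L$ are now $1$ with multiplicity $n_1-1$, $0$ with multiplicity $n_2$, and $1-\theta$. With $v=2\theta-1$, the density of $\theta$ is $f\,b_{n_1,n_2+1}$, where
$$f(v)=c\prod_jd_j(v)\cdot[s^{n_1-1}t^{n_2}]\sum_OT_O(v)\prod_{O'\ne O}Q_{O'} .$$

The first product is even. By (C.6), the odd part of the remaining factor is a sum over pairs of
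$$\frac{2x(1-x)v}{1-xv^2}\,[s^{n_1-1}t^{n_2}]\,(s-t)Q,$$
with $Q$ balanced of degree $n-2$. Since $n_1-1=(n-2)/2$, inequality (C.5) gives $f(v)<f(-v)$ for $v>0$.

Put $b=b_{n_1,n_2+1}$. As $n_1=n_2$, we have $\frac\theta{1-\theta}b(\theta)=b(1-\theta)$. The odd parts of $f$ and $b$ about $\theta=1/2$ are both negative on $(1/2,1)$, so
$$1-\mathbb E\frac\theta{1-\theta}=2\int_0^1f_ob_o\,d\theta>0 .$$
By (D.1), $1+R_2<n/(n-p)$. Finally, $R_1=R_2$ by symmetry. $\square$
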